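# How Many Waves? Tight Bounds for Linear, Circular and Quadratic Enclosures of Non-deterministic Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many polynomial sign conditions in position and time are needed to enclose, soundly and with error $\varepsilon$, the possible positions of a vehicle flying a turn-to-bearing maneuver. For a fixed maneuver with uncertain radius and a sufficiently long finite horizon, linear and circular waves need $\Theta(\varepsilon^{-1/2})$ conditions, and general quadratic waves need $\Theta(\varepsilon^{-1/3})$. The existing tiling needs order $\varepsilon^{-1}$ tiles to bracket path length within $\varepsilon$. For each degree $d\ge3$, we place the optimal exponent between $3/(d+2)^2$ and $8/(d+1)^2$. We also construct close-formation encounters, with miss distance of order $\varepsilon$, for which the same lower bounds apply to safety certificates tailored to the encounter.

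## 1 Introduction

A collision avoidance system that issues turn advisories must account for every way in which the turns might be flown. The exact set of future positions has transcendental boundaries, so a practical analysis replaces it with a slightly larger set described by polynomials. A coarse description rejects safe maneuvers, while a fine one is expensive to check.

Kouskoulas et al. [1] give such an analysis for turn-to-bearing motion. They cover the conflict area with polygons and bound each vehicle's position in each polygon by moving lines and circles, called waves. They leave the tradeoff between accuracy and cost as future work.

This paper determines that tradeoff, up to constant factors, for linear, circular and general quadratic waves. Cost is the number of polynomials in a description without auxiliary variables. For a fixed maneuver with uncertain radius and a long enough finite horizon, the results are as follows.

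| Waves | Number needed for error $\varepsilon$ |
|---|---|
| Turning tiles of [1] (error in path length) | $\Theta(\varepsilon^{-1})$ |
| Linear | $\Theta(\varepsilon^{-1/2})$ |
| Linear and circular, with any centers, speeds and delays | $\Theta(\varepsilon^{-1/2})$ |
| Quadratic | $\Theta(\varepsilon^{-1/3})$ |
| Degree $d\ge3$ | $\Omega(\varepsilon^{-3/(d+2)^2})$ and $O(\varepsilon^{-8/(d+1)^2})$ |

The contributions are: lower bounds that hold whatever the shape of the tiles; enclosures that attain them through degree two; bounds of the same order in the exponent for all higher degrees; and encounters that are hard to certify. On the running example of [1], bracketing the length of the initial turn within $10^{-3}$ takes more than 10,000 of the original tiles, and 30 of our quadratic sectors.

Section 2 reviews related work. Section 3 defines the model and states the main theorem. Sections 4 and 5 prove its upper and lower bounds. Section 6 treats two-vehicle encounters, and Sections 7 and 8 give open problems and conclusions.

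## 2 Literature Review

The closest work is [1], which extends the verified pointwise timing computation of [2]. It proves its path length bounds sound, but gives neither convergence rates nor lower bounds on size. We use its kinematics, its monotonicity properties and its circular bound for fixed-radius paths. Kheterpal, Tang and Jeannin [3] derive explicit safe regions for a polygon moving along a known trajectory, whereas our trajectory is uncertain.

For plane curves the approximation orders are classical: two for segments [4], three for circular arcs [5], and $d(d+3)/2$ for implicit curves of degree $d$ [6]. Our Theorem 3 applies this familiar parameter count. The wave boundaries in space-time are developable surfaces, which Leopoldseder and Pottmann [7] approximate by pieces of circular cones. We know of no earlier lower bound for covering such a surface by arbitrary, possibly singular, algebraic surfaces.

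Recent lower bounds measure other resources. Liu et al. [8] bound the number of samples needed to estimate a reachable set. Duguet, Ngueveu and Lamothe [9] compute lower bounds on the number of linear pieces needed to fit a given function. Korda et al. [10] study the separation of semialgebraic sets by a single polynomial. We fix the degree and count the polynomials.

## 3 Foundations for Counting Waves

### 3.1 Turn-to-Bearing Kinematics

A vehicle starts at the origin, heading along the $x$-axis. It turns left with a fixed radius in $[r_\alpha,r_\beta]$ through an angle in $[\theta_\alpha,\theta_\beta]$, and then flies straight. Its speed varies within $[s_\alpha,s_\beta]$. As in [1],
$$0<r_\alpha\le r_\beta,\qquad 0<\theta_\alpha<\theta_\beta<2\pi,\qquad 0<s_\alpha\le s_\beta .$$
Right turns and other initial poses follow by symmetry. Write
$$e(\theta)=(\cos\theta,\sin\theta),\quad e^\perp=e',\quad u(\theta)=(\sin\theta,1-\cos\theta),\quad \gamma(\theta)=(u(\theta),\theta).$$
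After turning through $\theta$ and flying straight for a distance $\ell$, the position $p=(x,y)$ and path length $L$ are
$$(p,L)=X(r,\theta,\ell):=r\gamma(\theta)+\ell\gamma'(\theta).$$

A triple $(r,\theta,\ell)$ is *admissible* if $r\in[r_\alpha,r_\beta]$ and either $\ell=0$ and $\theta\in[0,\theta_\beta]$, or $\ell\ge0$ and $\theta\in[\theta_\alpha,\theta_\beta]$. Let $\Lambda$ be the image of the admissible triples. The possible positions at time $t$ form
$$W_t=\{p:\ (p,L)\in\Lambda\text{ for some }L\in[s_\alpha t,s_\beta t]\}.$$
For a horizon $H$, put $W=\{(p,t):0\le t\le H,\ p\in W_t\}$.

We distinguish five *faces* of $\Lambda$:

- the turning face, $\ell=0$;
- two fixed-radius faces, $r\in\{r_\alpha,r_\beta\}$ with $\theta\in[\theta_\alpha,\theta_\beta]$;
- two fixed-bearing faces, $\theta\in\{\theta_\alpha,\theta_\beta\}$.

The *footprint* of a subset of $\Lambda$ is its projection to the $p$-plane.

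### 3.2 Path Length Properties

The first lemma restates the path ordering results of [1]. We include a proof for completeness.

**Lemma 1 (Extreme lengths).** *For reachable $p$, the lengths $L$ with $(p,L)\in\Lambda$ form an interval $[d_{\min}(p),d_{\max}(p)]$, whose endpoints are attained on faces. On each face, $L$ is a function of $p$. On the turning face and on the face $r=r_\beta$, that function is $d_{\max}$.*

*Proof.* We have $p\cdot e^\perp(\theta)=-r(1-\cos\theta)$, so $p=0$ forces $\theta=\ell=L=0$. Otherwise
$$p=2r\sin(\theta/2)\,e(\theta/2)+\ell e(\theta)$$
has a polar angle $\varphi\in(0,2\pi)$. Its representations with $r>0$, $\ell\ge0$ and $0<\theta<2\pi$ correspond to $\theta\in(\varphi,2\varphi]$. Here $\ell=0$ only at $\theta=2\varphi$, and $r\to0$ as $\theta\downarrow\varphi$.

Differentiating $p=ru+\ell e$ with $p$ fixed gives
$$\frac{dr}{d\theta}=\frac{\ell}{1-\cos\theta},\qquad \frac{dL}{d\theta}=(\theta-\sin\theta)\frac{dr}{d\theta}.$$
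Thus $r$ and $L$ increase strictly with $\theta$. If $2\varphi<\theta_\alpha$, only $\theta=2\varphi$ is admissible. Otherwise the bounds on $r$ and $\theta$ cut out a compact interval of angles with endpoints on faces. If $\ell=0$ or $r=r_\beta$, no larger angle is admissible. ∎

Sliding a point along its own path shows that
$$(p,L)\in\Lambda\quad\Longrightarrow\quad \operatorname{dist}(p,W_t)\le\operatorname{dist}\big(L,[s_\alpha t,s_\beta t]\big).\tag{1}$$

### 3.3 Enclosures and Their Size

A *description of size $N$* is a set $S\subset\mathbb R^3$ in which membership depends only on the signs ($+$, $0$ or $-$) of $N$ real polynomials in $(x,y,t)$. It is an *$\varepsilon$-enclosure* if $W\subset S$ and every $(p,t)\in S$ with $0\le t\le H$ satisfies $\operatorname{dist}(p,W_t)\le\varepsilon$.

Let $\mathrm{Deg}_d$ be the polynomials of degree at most $d$, and let
$$\mathrm{Circ}=\operatorname{span}\{x^2+y^2,\ x,\ y,\ t^2,\ t,\ 1\}.$$
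This space contains every polygon side and linear wave of [1], and every circular wave $(x-x_0)^2+(y-y_0)^2-(st+c)^2$.

Let $N(\mathcal C,\varepsilon)$ be the least size of an $\varepsilon$-enclosure with polynomials from $\mathcal C$. Put
$$m_d=\left\lfloor \frac{(d+1)^2}{8}\right\rfloor+1,\qquad M_d=\left\lfloor\frac{(d+2)^2}{3}\right\rfloor-1 .$$

**Theorem 1 (Size of sound enclosures).** *Fix a maneuver with $r_\alpha<r_\beta$ and a finite horizon $H>r_\beta\theta_\beta/s_\alpha$. As $\varepsilon\to0$:*

1. *$N(\mathrm{Deg}_1,\varepsilon)$ and $N(\mathrm{Circ},\varepsilon)$ are both $\Theta(\varepsilon^{-1/2})$.*
2. *$N(\mathrm{Deg}_2,\varepsilon)=\Theta(\varepsilon^{-1/3})$.*
3. *For fixed $d\ge3$, $N(\mathrm{Deg}_d,\varepsilon)$ is $\Omega(\varepsilon^{-1/M_d})$ and $O(\varepsilon^{-1/m_d})$.*

*The upper bounds hold for every maneuver and every finite horizon. Those in parts 2 and 3 also hold for $H=\infty$.*

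Constants, often written $C$, may depend on the maneuver, the horizon, the degree and fixed choices made in a proof. They never depend on $\varepsilon$, on the mesh width $\delta$, or on the coefficients of a description.

## 4 Sound Enclosures with Few Waves

Throughout this section we cut $[0,\theta_\alpha]$ and $[\theta_\alpha,\theta_\beta]$ into $O(1/\delta)$ closed intervals of length at most $\delta$, with $\delta$ small.

### 4.1 Linear waves

Over one interval, $\Lambda$ is within $O(\delta^2)$ of a polytope. For an interval $I$, consider the box $[r_\alpha,r_\beta]\times I\times J$. Here $J=\{0\}$ if $I\subset[0,\theta_\alpha]$, and $J=[0,s_\beta H]$ otherwise. Let $K$ be the convex hull of the images of its corners. Since $X$ is linear in $(r,\ell)$ and smooth in $\theta$, the image of the box lies within $O(\delta^2)$ of $K$.

Conversely, take a point $\sum\lambda_iX(r_i,\theta_i,\ell_i)$ of $K$, and put
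$$r=\sum\lambda_ir_i,\quad \ell=\sum\lambda_i\ell_i,\quad a=\frac1r\sum\lambda_ir_i\theta_i,\quad b=\frac1\ell\sum\lambda_i\ell_i\theta_i,$$
with $b=a$ if $\ell=0$. By Taylor's theorem the point equals
$$r\gamma(a)+\ell\gamma'(b)+O(\delta^2)=X\big(r,\,b,\,\ell+r(a-b)\big)+O(\delta^2).$$
If $\ell+r(a-b)\ge0$, this triple is admissible. Otherwise $a\le a+\ell/r<b$, and the point is $r\gamma(a+\ell/r)+O(\delta^2)$. So $K$ lies within $O(\delta^2)$ of $\Lambda$.

Add to $K$ a centered cube of side $C\delta^2$. The resulting polytope $\Pi$ has $O(1)$ facets and contains the image of the box. Eliminating $L$ from
$$(p,L)\in\Pi,\qquad s_\alpha t\le L\le s_\beta t$$
leaves $O(1)$ linear inequalities. By (1), the union of these sets over all $I$ is an $O(\delta^2)$-enclosure. This proves the upper bound in part 1.

### 4.2 Reduction to strips

A *strip* is a whole fixed-bearing face, or the part of another face over one interval $I$. We repeatedly use the following fact: for $\Delta\ge0$,
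$$\text{the signs of }A,\ B,\ \Delta,\ A^2-B^2\Delta\ \text{ determine the sign of }A+B\sqrt\Delta.\tag{2}$$
Every strip's footprint has an exact description by $O(1)$ polynomials of degree at most two.

*Fixed-bearing strips.* The footprint is polyhedral, and $L$ is affine in $p$.

*Turning strips.* The footprint is the sector $2\varphi\in I$, intersected with $2r_\alpha y\le x^2+y^2\le2r_\beta y$.

*Fixed-radius strips.* Set $\theta_0=\min I-\delta$ and $\vartheta=\theta-\theta_0\in[\delta,2\delta]$. Use local coordinates with origin $ru(\theta_0)$ and $x$-axis along $e(\theta_0)$. Then $p=ru(\vartheta)+\ell e(\vartheta)$, and
$$\ell^2=\Delta:=x^2+y^2-2ry,\qquad \tan\frac\vartheta2=\frac{y}{x+\ell},\qquad L=r\theta_0+r\vartheta+\ell.\tag{3}$$
Every point with $\Delta\ge0$ has such a representation with $\ell\ge0$ and $\vartheta\in(-\pi,\pi]$. If $[\tau_1,\tau_2]$ is the range of $\tan(\vartheta/2)$ on the strip, the footprint is therefore
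$$\Delta\ge0,\qquad y>0,\qquad \tau_1(x+\sqrt\Delta)\le y\le\tau_2(x+\sqrt\Delta),$$
and (2) applies.

It remains to approximate the length on each strip.

**Lemma 2 (Assembling strips).** *Let $d\ge2$. Suppose each footprint carries a function $\tilde L$ with $|\tilde L-L|\le\varepsilon/2$. Suppose also that, on the footprint, the sign of $z-\tilde L(p)$ is determined by the signs of $O(1)$ polynomials in $(x,y,z)$ of degree at most $d$. Then $N(\mathrm{Deg}_d,\varepsilon)=O(1/\delta)$, even for $H=\infty$.*

*Proof.* Put $(p,t)$ in $S$ if some strip over $p$ has $\tilde L(p)\le s_\beta t+\varepsilon/2$, and some strip over $p$ has $\tilde L(p)\ge s_\alpha t-\varepsilon/2$. Lemma 1 gives $W\subset S$. On $S$ we have $d_{\min}\le s_\beta t+\varepsilon$ and $d_{\max}\ge s_\alpha t-\varepsilon$. Hence some $L\in[d_{\min},d_{\max}]$ is within $\varepsilon$ of $[s_\alpha t,s_\beta t]$, and (1) applies. ∎

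On fixed-bearing strips we always take $\tilde L=L$.

### 4.3 Quadratic waves

On a fixed-radius strip, the circular bound of [1] already has third-order error. In local coordinates,
$$r\sin\vartheta+\ell=p\cdot e(\vartheta)\le|p|\le r\vartheta+\ell .$$
So $\tilde L=r\theta_0+|p|$ has error at most $r(2\delta)^3/6$, for every $\ell$.

On a turning strip, $L=|p|\,g(\varphi)$ with $g(\varphi)=\varphi/\sin\varphi$. The level curves are cochleoids (called cardioids in [1]). The tiles of [1] replace $g$ by a constant. We instead match two derivatives at the middle angle $\varphi_0$ of the sector:
$$\tilde L=|p|\Big[g(\varphi_0)+g'(\varphi_0)\sin(\varphi-\varphi_0)+g''(\varphi_0)\big(1-\cos(\varphi-\varphi_0)\big)\Big].$$
This has the form $a|p|+bx+cy$, so its waves are conics with a focus at the starting point. The bracket is annihilated by $\partial_\varphi^3+\partial_\varphi$, and variation of constants gives
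$$|L-\tilde L|=|p|\left|\int_{\varphi_0}^{\varphi}\big(1-\cos(\varphi-\sigma)\big)(g'+g''')(\sigma)\,d\sigma\right|\le\frac{r_\beta}{3}\,|\varphi-\varphi_0|^3\max_{[0,\theta_\beta/2]}|g'+g'''|.\tag{4}$$

For both kinds of strip, (2) shows that quadratics determine the sign of $z-\tilde L$. Lemma 2, with $\delta$ of order $\varepsilon^{1/3}$, proves the upper bound in part 2.

*Comparison with the original tiles.* On a tile with polar angles $[\varphi_1,\varphi_2]$, the two bounds of [1] differ by $|p|\,(g(\varphi_2)-g(\varphi_1))$. Thus $O(1/\varepsilon)$ tiles keep this gap below $\varepsilon$. Summing along the outer arc $|p|=2r_\beta\sin\varphi$ shows that the number required is at least
$$\frac{2r_\beta}{\varepsilon}\int_0^{\theta_\beta/2}(1-\varphi\cot\varphi)\,d\varphi .$$
The example in [1] has $r_\beta=6.89$ and $\theta_\beta=3.62$, so this exceeds $10.6/\varepsilon$. In that example the maximum in (4) is below $7.4$, and 30 equal sectors give $|L-\tilde L|<5\cdot10^{-4}$.

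### 4.4 Waves of higher degree

The only transcendental step in computing $L$ is recovering $\vartheta$ from $\tan(\vartheta/2)$. We replace it with an implicit polynomial relation, in the manner of Hermite–Padé approximation of the exponential. The relation must be nonsingular to be useful.

**Lemma 3 (Implicit arctangent).** *Let $k,n\ge1$ and $m=(k+1)n+1$. There is a real polynomial $Q(\tau,w)$, of degree at most $k$ in $\tau$ and $n$ in $w$, such that*
$$\partial_wQ(0,0)=1,\qquad Q(\tan(\vartheta/2),\vartheta)=O(\vartheta^m).$$

*Proof.* We may work over $\mathbb C$ and take real parts at the end. Put $f_Q(\vartheta)=\cos^k(\vartheta/2)\,Q(\tan(\vartheta/2),\vartheta)$. For $0\le a\le n$ and $0\le j\le k$, the basis element $w^a(1+i\tau)^j(1-i\tau)^{k-j}$ has $f_Q=\vartheta^a\exp(\lambda_j\vartheta)$, where $\lambda_j=i(j-k/2)$.

If no suitable $Q$ exists, the functional $\partial_wQ(0,0)$ is a linear combination of the first $m$ Taylor coefficients of $f_Q$. It then equals $\big(q(d/d\vartheta)f_Q\big)(0)$ for a polynomial $q$ of degree less than $m$. Evaluating on the basis gives, for every $j$,
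$$q(\lambda_j)=0,\qquad q'(\lambda_j)=1,\qquad q^{(a)}(\lambda_j)=0\quad(2\le a\le n).$$
Thus $q'-1$ has $(k+1)n=m-1$ zeros counted with multiplicity, but degree at most $m-2$. Hence $q'\equiv1$. This is impossible, because $q$ has $k+1\ge2$ distinct zeros. ∎

For $d\ge3$, let $n$ be an integer nearest to $(d+1)/4$ and put $k=d-2n$. Then $k,n\ge1$ and $m=n(d+1-2n)+1=m_d$.

Choose $b>0$ so that $\partial_wQ\ge1/2$ on $[-b,b]^2$. On both turning and fixed-radius strips, put $\theta_0=\min I-\delta$, $\vartheta=\theta-\theta_0$ and $\tau=\tan(\vartheta/2)$. For small $\delta$, the polynomial $Q(\tau,\cdot)$ has a unique zero $\omega$ in $[-b,b]$, and $\omega=\vartheta+O(\delta^m)$. Define
$$\tilde L=r\theta_0+r\omega+\ell,\qquad w=\frac{z-\ell}{r}-\theta_0 .$$
The error of $\tilde L$ is $O(\delta^m)$, uniformly in $\ell$. The sign of $z-\tilde L$ is that of $w-\omega$, which is determined by the signs of $w\pm b$ and $Q(\tau,w)$. We check that degree $d$ suffices to determine these.

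*Turning strips.* At $p=0$ take $\tilde L=0$. Elsewhere $\tau=\tan(\varphi-\theta_0/2)$ is a ratio of linear forms, and $w=2yz/(x^2+y^2)-\theta_0$. Both denominators are positive. Clearing them gives degree at most $k+2n=d$.

*Fixed-radius strips.* By (2), quadratics determine the signs of $w\pm b$. By (3), $Q(\tau,w)$ has the sign of
$$G(\ell)=(x+\ell)^kQ(\tau,w)=\sum_{i=0}^k y^i(x+\ell)^{k-i}q_i(z-\ell),\qquad\deg q_i\le n .$$
Reducing modulo $\ell^2=\Delta$ gives $G=A+B\ell$, with $\deg A\le k+n$ and $\deg B<k+n$. Then $A^2-B^2\Delta\equiv G(\ell)G(-\ell)$ has degree at most $2k+2n$.

The $(i,j)$ term of this product contains the factor $y^{i+j}(x^2-\ell^2)^{k-\max(i,j)}$, and $x^2-\Delta=y(2r-y)$. So $y^k$ divides $A^2-B^2\Delta$. The quotient has degree at most $d$, and it has the same sign because $y>0$ on the footprint. Now (2) applies.

Lemma 2 gives the upper bound in part 3.

## 5 Lower Bounds on the Number of Waves

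An accurate enclosure must place a zero set near every point of the trailing edge of $W$. We bound how much of that edge one polynomial can serve.

### 5.1 From enclosures to coverings

A family of nonzero polynomials *$\varepsilon$-covers* a set if every point of the set is within distance $\varepsilon$ of a real zero of some member. A *patch* of a face is the image of a compact, nondegenerate parameter rectangle in its relative interior.

**Lemma 4 (Covering the trailing edge).** *Let $\Sigma$ be a patch of the turning face or of the face $r=r_\beta$, on which $L<s_\alpha H$. For small $\varepsilon$, the polynomials of any $\varepsilon$-enclosure, written in the variables $(x,y,z)$ with $z=s_\alpha t$, contain a family that $C\varepsilon$-covers $\Sigma$.*

*Proof.* On these faces the maps from parameters to $p$ have Jacobians $r(1-\cos\theta)$ and $-\ell$, which are nonzero on the patch. By Lemma 1, $d_{\max}$ is smooth near the footprint of $\Sigma$. Let $K$ bound its gradient there.

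For $(p,L)\in\Sigma$, the point $(p,L/s_\alpha)$ is in $W$, and so in the enclosure. Put $t'=(L+(K+1)\varepsilon)/s_\alpha\le H$. Every $p'$ within $\varepsilon$ of $p$ has $d_{\max}(p')<s_\alpha t'$, so $(p,t')$ is outside the enclosure. Some polynomial has different signs at these two points, and it vanishes on the segment joining them. ∎

This argument uses only polynomials that involve $t$. The lower bounds of Theorem 1 therefore persist if stationary tiles of arbitrary shape are free.

### 5.2 Circular waves on the turning face

We use the standard sublevel estimate [11]: if $j\ge1$ and $|f^{(j)}|\ge1$ on an interval, then $\{|f|\le\eta\}$ has length at most $C_j\eta^{1/j}$ in that interval.

**Lemma 5 (Bounded contact).** *Let $V$ be a finite-dimensional space of polynomials, let $\Phi$ be a smooth map defined near a compact nondegenerate box $R$, and let $m\ge1$. Suppose that for every nonzero $P\in V$ and every point of $R$, some derivative of $P\circ\Phi$ of order between $0$ and $m$ is nonzero. Then $\varepsilon$-covering $\Phi(R)$ takes $\Omega(\varepsilon^{-1/m})$ members of $V$.*

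*Proof.* Normalize $P$ to have norm one. At points within $\varepsilon\le1$ of a zero of $P$, we have $|P\circ\Phi|\le C\varepsilon$.

Each pair consisting of a unit polynomial and a point of $R$ has a product neighborhood on which one fixed directional derivative, of order $j\le m$, is bounded away from zero. If $j=0$, the sublevel set there is empty for small $\varepsilon$. Otherwise the sublevel estimate and Fubini's theorem bound its measure by $C\varepsilon^{1/m}$. By compactness, each polynomial covers a subset of $R$ of measure at most $C\varepsilon^{1/m}$. ∎

Parametrize the turning face by $\Phi(\theta,z)=(z\xi(\theta),z)$, where
$$\xi(\theta)=\frac{u(\theta)}{\theta}=\int_0^1e(\sigma\theta)\,d\sigma .$$
Since $\xi'(0)=(0,1/2)$ and $\xi''(0)=(-1/3,0)$, the vectors $\xi'$ and $\xi''$ are independent on some interval $(0,\theta_*)$ with $\theta_*<1$. On that interval $|\xi|=\sin(\theta/2)/(\theta/2)$ has nonzero derivative.

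**Proposition 1 (Circles do not improve the exponent).** *For a compact nondegenerate rectangle $R\subset(0,\theta_*)\times(0,\infty)$, $\varepsilon$-covering $\Phi(R)$ takes $\Omega(\varepsilon^{-1/2})$ members of $\mathrm{Circ}$.*

*Proof.* For $P=a|p|^2+b\cdot p+c_2z^2+c_1z+c_0$, we have
$$f:=P\circ\Phi=A(\theta)z^2+B(\theta)z+c_0,\qquad A=a|\xi|^2+c_2,\quad B=b\cdot\xi+c_1 .$$
Suppose all derivatives of $f$ of order at most two vanish at a point of $R$. At that point:

- $f=f_z=f_{zz}=0$ gives $A=B=c_0=0$.
- $f_\theta=f_{\theta z}=0$ and $z>0$ give $A'=B'=0$. Hence $a=0$ and $c_2=0$.
- $f_{\theta\theta}=0$ now gives $B''=0$. Hence $b=0$ and $c_1=0$.

So $P=0$, and Lemma 5 applies with $m=2$. ∎

### 5.3 Polynomial waves on a fixed-radius face

Lemma 5 cannot give the sharp bound for quadratics. The square of a tangent plane's equation vanishes to fourth order along a straight leg, although its zero set is only a plane. We must compare the size of a polynomial with the size of its derivatives.

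Scale so that $r=1$. The face lies in the tangent surface of the helix $\gamma$, whose *rulings* are the lines $\ell\mapsto\gamma(\theta)+\ell\gamma'(\theta)$. For $P\in\mathrm{Deg}_d$, let $\widehat P(\theta)$ be its restriction to the ruling at $\theta$. This is a polynomial in $\ell$, which we measure by the Euclidean norm of its coefficients. As functions of $\theta$, those coefficients lie in
$$\mathcal E_d=\operatorname{span}\{\theta^j\cos k\theta,\ \theta^j\sin k\theta:\ 0\le j,k\le d\}.$$
We first record standard facts about such spaces.

**Lemma 6 (Exponential polynomials).** *Let $\mathcal E$ be a $\kappa$-dimensional space of smooth functions on $\mathbb R$, closed under differentiation. A nonzero $f\in\mathcal E$ has no zero of multiplicity $\kappa$ or more, and has at most $C$ zeros in $[0,2\pi]$. On an interval $I$ of length $0<\delta\le2\pi$,*
$$\max_I|f'|\le C\delta^{-1}\max_I|f|.$$
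*The constants depend only on $\mathcal E$.*

*Proof.* All members solve one monic constant-coefficient differential equation of order $\kappa$. Uniqueness of solutions gives the first claim.

Suppose $f$ has $\kappa$ zeros in an interval of length $\delta\le1$, and let $\mu_j=\max|f^{(j)}|$ there. Rolle's theorem gives $\mu_j\le\delta\mu_{j+1}$ for $j<\kappa$. The equation then gives $\mu_\kappa\le C\delta\mu_\kappa$. For small $\delta$ this forces $f=0$, proving the second claim.

Finally, rescale $I$ to $[0,1]$. The rescaled function $h$ solves a monic equation whose coefficients are continuous in $\delta\in[0,2\pi]$. The ratio $\max|h'|/\max|h|$ is continuous in $\delta$ and in the unit vector of initial data. It is therefore bounded. ∎

**Lemma 7 (Contact along a ruling).** *As $\theta\to0$:*

*(a) If $P\in\mathrm{Deg}_2$ and $\widehat P(\theta)=O(\theta^4)$, then $P$ is a multiple of $(z-x)^2$.*

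*(b) If $P\in\mathrm{Deg}_d$ and $\widehat P(\theta)=O(\theta^{M_d+1})$, then $P=0$.*

*In both cases $\nabla P$ vanishes on the ruling $\theta=0$.*

*Proof.* (a) Put $h=z-x$. On the surface,
$$x=\ell+\theta+O(\theta^2),\qquad y=\ell\theta+\tfrac12\theta^2+O(\theta^3),\qquad h=\tfrac12\ell\theta^2+\tfrac16\theta^3+O(\theta^4).$$
Write $P=A(x)+yB(x)+h(c_0+c_1x)+c_2y^2+c_3yh+c_4h^2$. The coefficients of $\theta^0$ and $\theta^1$ give $A=B=0$. The coefficient of $\theta^2$ gives $c_0=0$ and $c_1=-2c_2$. The coefficient of $\theta^3$ is then $-c_2\ell/3+c_3\ell^2/2$, so $c_2=c_3=0$. Thus $P=c_4h^2$.

(b) Let $q=x^2+(y-1)^2-z^2$. On the surface, $q=1-\theta^2-2\theta\ell$. So $x,y,z,q$ are all affine in $\ell$, with leading coefficients $\cos\theta,\ \sin\theta,\ 1,\ -2\theta$.

Suppose $P\ne0$. Repeated division by $q$ gives $P=\sum_jq^jR_j$, where $\deg R_j\le d-2j$ and $R_j$ is at most linear in $y$. Let $n$ be the maximum of $j+\deg R_j$ over nonzero $R_j$. Let $F_j$ be the homogeneous part of $R_j$ of degree $n-j$. The coefficient of $\ell^n$ in $\widehat P$ is
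$$f(\theta)=\sum_{j=0}^{J}(-2\theta)^jF_j(\cos\theta,\sin\theta,1),\qquad J=\min(n,d-n).$$

A nonzero form that is at most linear in $y$ gives a nonzero trigonometric polynomial, as one sees from its even and odd parts in $\theta$. Powers of $\theta$ are linearly independent over the trigonometric polynomials. Hence $f\ne0$.

Consider the span of the functions $\theta^jT$, where $0\le j\le J$ and $T$ is a trigonometric polynomial of degree at most $n-j$. It contains $f$ and is closed under differentiation. Since $n\le d-J$, its dimension is
$$(J+1)(2n+1-J)\le(J+1)(2d+1-3J)\le\frac{(d+2)^2}{3}.$$
By Lemma 6, $f$ cannot be $O(\theta^{M_d+1})$. ∎

The next proposition turns these facts about one ruling into a covering bound.

**Proposition 2 (Covering the tangent surface).** *Let $m>d\ge1$. Suppose that, for $P\in\mathrm{Deg}_d$, the condition $\widehat P(\theta)=O(\theta^{m+1})$ forces $\nabla P=0$ on the ruling $\theta=0$. Let $I_0\subset[0,2\pi]$ and $J_0$ be compact nondegenerate intervals. Then $\varepsilon$-covering*
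$$\{\gamma(\theta)+\ell\gamma'(\theta):\ \theta\in I_0,\ \ell\in J_0\}$$
*takes $\Omega(\varepsilon^{-1/m})$ polynomials of degree at most $d$.*

*Proof.* We show that one nonzero $P$ covers a subset of $I_0\times J_0$ of area $O(\varepsilon^{1/m})$.

*Step 1: derivatives off the surface.* By hypothesis, the linear map $P\mapsto\widehat{\nabla P}(0)$ factors through $P\mapsto(\widehat P(0),\dots,\widehat P^{(m)}(0))$. The screw motions of the helix are isometries that shift $\theta$ and preserve $\ell$. Therefore, at every $\theta$,
$$\|\widehat{\nabla P}(\theta)\|\le C\sum_{j=0}^m\|\widehat P^{(j)}(\theta)\|.$$
For an interval $I\subset I_0$ of length $\delta>0$, write $\|P\|_I=\max_I\|\widehat P\|$. Lemma 6 gives $\|\partial P\|_I\le C\delta^{-m}\|P\|_I$ for each first partial derivative in $x,y,z$. Iterating, for every multi-index $\nu$,
$$\|\partial^\nu P\|_I\le(C\delta^{-m})^{|\nu|}\,\|P\|_I .\tag{5}$$
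In particular $\|P\|_I>0$, since otherwise every derivative of $P$ would vanish at a point.

*Step 2: few rulings are well approximated.* For $\lambda>0$, define
$$b_\lambda(\theta)=\Big(\sum_{1\le|\nu|\le d}\lambda^{2|\nu|}\,\|\widehat{\partial^\nu P}(\theta)\|^2\Big)^{1/2},\qquad T_\lambda=\{\theta\in I_0:\ \|\widehat P(\theta)\|\le b_\lambda(\theta)\}.$$
The function $\|\widehat P\|^2-b_\lambda^2$ lies in $\mathcal E_{2d}$. By Lemma 6, the number of components of $T_\lambda$ is bounded independently of $P$ and $\lambda$. On a component $I$ of length $\delta>0$, (5) gives
$$\|P\|_I^2\le\max_I b_\lambda^2\le\|P\|_I^2\sum_{1\le|\nu|\le d}(C\lambda\delta^{-m})^{2|\nu|}.$$
So $\lambda\delta^{-m}$ is bounded below by a positive constant, and
$$|T_\lambda|\le C\lambda^{1/m}.\tag{6}$$

*Step 3: the other rulings contribute little.* Suppose the point with parameters $(\theta,\ell)$ is within $\varepsilon$ of a zero of $P$. Taylor's formula gives $|\widehat P(\theta)(\ell)|\le Cb_\varepsilon(\theta)$. If $\lambda\ge\varepsilon$ and $\theta\notin T_\lambda$, then
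$$b_\varepsilon(\theta)\le\frac\varepsilon\lambda\, b_\lambda(\theta)<\frac\varepsilon\lambda\,\|\widehat P(\theta)\|.$$
The Remez inequality [12] states that a polynomial $f$ of degree at most $d$ satisfies $\max_{J_0}|f|\le(4|J_0|/|F|)^d\sup_F|f|$ for every $F\subset J_0$ of positive measure. Hence the covered values of $\ell$ on this ruling have measure at most $C(\varepsilon/\lambda)^{1/d}$.

The sets $T_\lambda$ increase with $\lambda$, and a ruling in none of them contributes measure zero. Summing over $\lambda=2^j\varepsilon$ and using (6), the covered area is at most
$$C|T_\varepsilon|+C\sum_{j\ge0}2^{-j/d}\,|T_{2^{j+1}\varepsilon}|\le C\varepsilon^{1/m}\sum_{j\ge0}2^{j(1/m-1/d)} .$$
The series converges because $m>d$. ∎

*Proof of the lower bounds in Theorem 1.* Since $r_\alpha<r_\beta$, the turning face contains a patch of the kind in Proposition 1. Since $s_\alpha H>r_\beta\theta_\beta$, this patch has $L<s_\alpha H$. So does a patch of the face $r=r_\beta$ with small positive $\ell$. Apply Lemma 4 to both.

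Proposition 1 gives part 1, because $\mathrm{Deg}_1\subset\mathrm{Circ}$. Proposition 2 and Lemma 7 give part 2 with $m=3$, and part 3 with $m=M_d>d$. ∎

## 6 Certifying an Encounter between Two Turning Vehicles

An analysis of one encounter need only be accurate where the vehicles come close. We now show that this freedom does not help in the worst case.

Let $W^o$ and $W^i$ be the sets $W$ of the ownship and the intruder. A *certificate* is a description that contains $W^o$ and is disjoint from $W^i$. When the method of [1] reports safety, its polygons and waves, with the lines and circles bounding the two reachable envelopes, give a certificate in $\mathrm{Circ}$.

The *miss distance* is $\mu=\inf_{0\le t\le H}\operatorname{dist}(W^o_t,W^i_t)$. If $\mu>0$, any $\mu/2$-enclosure of the ownship is a certificate. The upper bounds of Theorem 1 thus apply with $\varepsilon=\mu/2$.

### 6.1 Close formations

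**Theorem 2 (Hard encounters).** *For each class in Theorem 1 there are a fixed ownship and a fixed finite horizon with the following property. For every small $\varepsilon$, some intruder starting within $\varepsilon$ of the ownship has miss distance in $[\varepsilon/3,\varepsilon]$, and every certificate has size*

- *$\Omega(\varepsilon^{-1/2})$ for $\mathrm{Deg}_1$ and $\mathrm{Circ}$;*
- *$\Omega(\varepsilon^{-1/3})$ for $\mathrm{Deg}_2$;*
- *$\Omega(\varepsilon^{-1/M_d})$ for $\mathrm{Deg}_d$ with $d\ge3$.*

*Proof. Linear and circular waves.* Give both vehicles speed $1$, radii $[1,2]$ and turn angles $[1,3/2]$, and take $H=1$. The intruder is the ownship translated by $(\varepsilon,0)$. Both are turning throughout, and $W_t^o=\{t\xi(\theta):t/2\le\theta\le t\}$.

Since $\xi'=\int_0^1\sigma e^\perp(\sigma\theta)\,d\sigma$ and $\tan1<2$, any difference $(a,b)$ of two points of $W_t^o$ has $|a|\le2|b|$. Therefore
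$$\varepsilon\le|a+\varepsilon|+2|b|\le3\,|(a+\varepsilon,b)|,$$
and $\mu\ge\varepsilon/3$. A certificate separates each point of $W^o$ from its translate, so its polynomials $\varepsilon$-cover $W^o$. Proposition 1 applies.

*Degree $d\ge2$.* Give the ownship speed $1$, radius $1$ and turn angles $[5/4,3/2]$, and take $H=3$. The intruder follows the same family of paths with a head start $\varepsilon$. That is, it starts at $u(\varepsilon)$ with heading $\varepsilon$, and has turn angles $[5/4-\varepsilon,\,3/2-\varepsilon]$.

Use polar coordinates $(\rho,\psi)$ about $(0,1)$, with $\psi$ measured from the downward direction. On these paths,
$$\rho=\sqrt{1+\ell^2},\qquad\psi=\theta+\arctan\ell\in[0,\pi),\qquad L=\psi+\ell-\arctan\ell .$$
Thus $L$ is a function of position, with $\partial_\psi L=1$ and $\partial_\rho L=\ell/\rho\le1$. Two such points satisfy $|\rho-\rho'|\le|p-p'|$ and $|\psi-\psi'|\le\frac\pi2|p-p'|$. Hence $|L(p)-L(p')|\le3|p-p'|$.

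At time $t$ the ownship occupies the level set $L=t$, and the intruder occupies $L=t+\varepsilon$. So $\mu\ge\varepsilon/3$. For $(p,t)\in W^o$ with $t\ge\varepsilon$, we have $(p,t-\varepsilon)\in W^i$. A certificate therefore $\varepsilon$-covers the part of $W^o$ with $\theta\in[5/4,3/2]$ and $\ell\in[1/2,1]$. Proposition 2 and Lemma 7 apply. ∎

### 6.2 The earliest conflict time of a fixed encounter

Polynomial lower bounds, with smaller exponents for nonlinear waves, hold even for one encounter whose vehicles start well apart.

**Theorem 3 (Cost of accurate timing).** *There is a fixed encounter with earliest conflict time $1$ for which every certificate with horizon $1-\varepsilon$ has size $\Omega(\varepsilon^{-1/3})$ in $\mathrm{Circ}$, and $\Omega(\varepsilon^{-2/(d(d+3))})$ in $\mathrm{Deg}_d$ for each fixed $d\ge1$.*

*Proof.* Modify the second encounter above, making the head start $1$ and the ownship's speed $2$. The vehicles occupy the level sets $L=2t$ and $L=1+t$, so a collision is possible exactly at $t=1$.

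Let $\Phi(\theta)=u(\theta)+(2-\theta)e(\theta)$ for $\theta\in[5/4,3/2]$. At time $1-\varepsilon$, the ownship can be at $\Phi(\theta)-2\varepsilon e(\theta)$ and the intruder at $\Phi(\theta)-\varepsilon e(\theta)$. The nonzero restrictions of the certificate's polynomials to that time therefore $2\varepsilon$-cover this arc. They lie in a space of dimension $\kappa=4$ for $\mathrm{Circ}$, and $\kappa=(d+1)(d+2)/2$ for $\mathrm{Deg}_d$.

The analytic continuation of $\Phi$ is a spiral that meets every line infinitely often. So no nonzero polynomial vanishes on the arc. The Wronskian of a basis of the space, composed with $\Phi$, is consequently nonzero on some compact subinterval. Lemma 5 applies there with $m=\kappa-1$. ∎

## 7 Future Work

The exact exponent for $d\ge3$ remains open. Our two bounds on it have a ratio tending to $8/3$. For cubics they place it between $1/7$ and $1/3$.

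The lower bounds concern descriptions in position and time only, and do not bound the running time of arbitrary algorithms. Auxiliary variables can shorten descriptions exponentially, as they do for the disk [13].

The proofs here have not been machine-checked. The quadratic construction is a natural candidate for addition to the Coq library of [1], since its main new ingredient is the one-variable estimate (4).

## 8 Conclusion

For a fixed turn-to-bearing maneuver with uncertain radius and a long enough finite horizon, the best enclosures by linear and circular waves have size $\Theta(\varepsilon^{-1/2})$, and lines alone attain this rate. Conic waves reduce the size to $\Theta(\varepsilon^{-1/3})$ without raising the degree, and no quadratic description does better. For waves of degree $d$, the exponent is of order $1/d^2$. In the worst case, tailoring the description to a particular encounter cannot beat these lower bounds.
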